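\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[shortlabels]{enumitem}
\setlist{leftmargin=*}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem*{remark*}{Remarks}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\title{Corrected random projection and the optimal rank for distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Johnson-Lindenstrauss lemma produces a matrix of rank about $8\eps^{-2}\log N$ which matches all squared distances among $N$ points up to a factor $1\pm\eps$. We find the smallest rank $r(N,\eps)$ with which this is always possible, including the leading constant. Uniformly for $N^{-0.49}\le\eps\le(\log N)^{-4}$,
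\[
r(N,\eps)=(2+o(1))\,\frac{\log(\eps^2N)}{\eps^2}.
\]
The optimum is attained by a Gaussian random projection together with a negligible number of nonlinear coordinates, some of which enter the squared distance with a minus sign. These coordinates are obtained by shrinking the point set along a Gaussian optimal transport field. Gaussian random vectors give the matching lower bound, which applies in particular to every embedding into Euclidean space.
\end{abstract}

\section{Introduction}

Many procedures in data analysis look at the data only through pairwise distances. Their cost grows with the number of coordinates stored for each point. It is therefore useful to know how few coordinates suffice when every distance has to be recovered with a small relative error.

The standard answer is a random projection, as introduced by Johnson and Lindenstrauss \cite{JL}. It underlies methods for nearest neighbor search \cite{IM} and for numerical linear algebra \cite{Woo}. We recall the lemma in the form of \cite{DG}.

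\begin{lemma}[Johnson and Lindenstrauss]\label{lem:JL}
Let $P\subset\R^n$ have $N$ points and let $0<\eps<1$. If $m\ge4(\eps^2/2-\eps^3/3)^{-1}\log N$, there is a linear map $A:\R^n\to\R^m$ such that
\[
(1-\eps)\|x-y\|^2\le\|Ax-Ay\|^2\le(1+\eps)\|x-y\|^2,\qquad x,y\in P.
\]
\end{lemma}

For small $\eps$ this uses about $8\eps^{-2}\log N$ dimensions. Duan, Popescu and Zhou \cite{DPZ} and Duan, Popescu and Matzinger \cite{DPM} found the limiting distribution of one inner product and of one norm of random vectors after a random projection. The second paper asks whether random projection is an inferior method for random vectors, and points to the matrix of all inner products as the object to understand. We take up this question for the whole matrix and its worst entry.

The optimal order of the dimension is known. After Alon's lower bound \cite{Alon}, Larsen and Nelson \cite{LN} and Alon and Klartag \cite{AK} showed that order $\eps^{-2}\log(2+\eps^2N)$ is necessary for $\eps\ge2/\sqrt N$, even for nonlinear maps. Jain \cite{Jain} recently showed that this order is sufficient. These results leave the constant undetermined. The sharp constant of Burr, Gao and Knoll \cite{BGK} concerns a different question, the failure probability of a random linear map on one fixed vector.

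\subsection{The full distance structure}

Let $r(N,\eps)$ be the least $r$ such that, for every set $P$ of $N$ points in a Euclidean space, there is a real matrix $B$ of rank at most $r$ with
\begin{equation}\label{eq:rel}
(1-\eps)\|x-y\|^2\le B(x,y)\le(1+\eps)\|x-y\|^2,\qquad x,y\in P.
\end{equation}
Equivalently, squared distances are read off as inner products $\langle\varphi(x),\varphi'(y)\rangle$ in $\R^r$. This is the relative error version of approximate rank \cite{ALSV}. An embedding into $\R^m$ gives such a matrix of rank at most $m+2$. The same is true when the quadratic form on $\R^m$ is indefinite, a setting studied for general metrics in \cite{MBV}.

Our main result (Theorem \ref{thm:main}) is
\begin{equation}\label{eq:main}
r(N,\eps)=(2+o(1))\,\eps^{-2}\log(\eps^2N),\qquad N^{-0.49}\le\eps\le(\log N)^{-4}.
\end{equation}
For the upper bound we keep a Gaussian projection $A$ with only this many rows. We append $k=o(r)$ coordinates $g_1,\dots,g_k$, depending on $P$ and $A$, and use
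\begin{equation}\label{eq:corr}
B(x,y)=\|Ax-Ay\|^2+\sum_{i=1}^k\pm\big(g_i(x)-g_i(y)\big)^2 .
\end{equation}
So a random projection with asymptotically at most a quarter of the rows in Lemma \ref{lem:JL} can be repaired at negligible cost, simultaneously at all distance scales, and after the repair it is optimal.

We do not prove that the minus signs in \eqref{eq:corr} can be avoided. For embeddings into Euclidean space itself, \eqref{eq:main} gives only the lower bound.

Section \ref{sec:cells} constructs the transport field. Section \ref{sec:upper} uses it to correct the projection (Theorems \ref{thm:ball} and \ref{thm:upper}). Section \ref{sec:lower} proves the lower bound with random vectors, and Section \ref{sec:disc} discusses what remains open.

Throughout, $L=\log N$. The letters $C,c$ denote positive absolute constants, and $C_\eta$ depends only on $\eta$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\HS}$ is the Hilbert-Schmidt norm and $\circ$ is the entrywise product.

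\section{Transport cells and concentration of the projection error}\label{sec:cells}

The purpose of this section is to attach to each point a vector $b_i$ and a convex set $T_i$. Vectors chosen in the sets $T_i$ will be dominated by the field $b$, and the error of the projection will lie close to these sets.

Let $S$ be an $m\times n$ matrix of independent standard normal entries, and put
\[
A=\frac{S}{\sqrt m},\qquad Q=\sqrt m\,(A^TA-I),\qquad Q(z)=\langle Qz,z\rangle=\sqrt m\,\big(\|Az\|^2-\|z\|^2\big).
\]
By the chi-square tail bound, there is an absolute constant $C_0\ge1$ such that for $m\ge L$ and each fixed $z$,
\begin{equation}\label{eq:crude}
\p\big(|Q(z)|>C_0\sqrt L\,\|z\|^2\big)\le N^{-30}.
\end{equation}
In Sections \ref{sec:cells} and \ref{sec:upper} we fix $0<\eta<1/2$, take $N$ large in terms of $\eta$, and assume
\begin{equation}\label{eq:par}
C_0^2\eta^{-2}L\le m\le N,\qquad 1\le\ell\le N,\qquad s=\sqrt{2\log(2N/\ell)}.
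\end{equation}
Thus $1\le s\le2\sqrt L$. The parameter $\ell$ measures how much error we are willing to repair at each point.

Let $G$ be a standard Gaussian vector, $\gamma$ its law and $\Phi$ the normal distribution function. We recall three facts.
\begin{enumerate}[(G1)]
\item (Isoperimetry and concentration \cite{Led}.) If $\gamma(F)=\Phi(a)$, then $\p(\dist(G,F)>t)\le1-\Phi(a+t)$. If $f$ is $1$-Lipschitz, then $\p(f(G)-\E f(G)\ge t)\le e^{-t^2/2}$.
\item (Reverse hypercontractivity \cite{Bor,MORSS}.) If $G,G'$ are jointly Gaussian standard vectors with $\E\,G'G^T=\rho I$, $0\le\rho<1$, then $\p(G\in F,\,G'\in F')\ge(\gamma(F)\gamma(F'))^{1/(1-\rho)}$.
\item (Pr\'ekopa \cite{Pre}.) Marginals of log-concave functions are log-concave.
\end{enumerate}

\begin{lemma}\label{lem:cells}
Let $x_1,\dots,x_N$ lie in the unit ball of $\R^n$, with repetitions allowed. There are vectors $b_i$ and closed symmetric convex sets $T_i$ with
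\begin{equation}\label{eq:bT}
\|b_i\|\le s,\qquad\p\big(\sqrt{1-\eta}\,G\in T_i\big)\ge(2N)^{-1/\eta},
\end{equation}
and with the following property. For any choice of $r_i\in T_i$ there are $e_{ij}\ge0$ such that $\sum_je_{ij}\le2\ell$ for every $i$, and
\begin{equation}\label{eq:dom}
|\langle r_i-r_j,x_i-x_j\rangle|\le\langle b_i-b_j,x_i-x_j\rangle+e_{ij}+e_{ji}\qquad\text{for all }i,j.
\end{equation}
\end{lemma}

\begin{proof}
\emph{(1) Cells.} For $z\in\R^N$ let
\[
\Psi(z)=\max\Big\{\langle p,z\rangle-\tfrac12\|p\|^2:\ p_i\ge0,\ \sum_ip_i=\ell\Big\}.
\]
This function is convex and differentiable. Its gradient is the maximizer $p_i(z)=(z_i-\mu)_+$, where $\mu$ is determined by $\sum_ip_i=\ell$.

Put $z_i(g)=\langle g,x_i\rangle-\phi_i$, and choose $\phi$ to minimize $\E\Psi(z(G))$ subject to $\sum_i\phi_i=0$. A minimizer exists because $\E\Psi(z(G))\ge\ell\max_i(-\phi_i)-\ell^2/2$. At the minimizer the numbers $\E p_i(z(G))$ are all equal, so each is $\ell/N$.

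Let $\alpha=\p(p_i(z(G))>0)$. We claim $\alpha\ge\ell/(2N)$. This is clear if $\alpha\ge1/2$. Otherwise $\alpha=1-\Phi(a)$ with $a>0$. The threshold $\mu$ is $1$-Lipschitz in $\|z\|_\infty$, so $g\mapsto p_i(z(g))$ is $2$-Lipschitz. By (G1),
\[
\frac\ell N=\E p_i(z(G))\le2\int_0^\infty\big(1-\Phi(a+t)\big)\,dt\le2\alpha,
\]
since the mean excess of a standard normal variable over a nonnegative level is less than $1$. This proves the claim.

If $p_i>0$ then $z_i>\mu$. Hence the closed convex set
\[
F_i=\Big\{g:\ \sum_j\big(z_j(g)-z_i(g)\big)_+\le\ell\Big\}
\]
contains $\{p_i>0\}$, and $\gamma(F_i)\ge\ell/(2N)$.

\emph{(2) Centers.} Fix $i$. Let $Z\sim\mathcal N(0,\eta I)$ and $Y\sim\mathcal N(0,(1-\eta)I)$ be independent, and let $H$ be the event that both $Z+Y$ and $Z-Y$ lie in $F_i$. The vectors $Y+Z$ and $Y-Z$ are standard with correlation $1-2\eta$. Applying (G2) to $F_i$ and $-F_i$ gives
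\[
\p(H)\ge(\ell/2N)^{1/\eta}.
\]
By (G3) the function $\psi(v)=\p(v+Y\in F_i,\ v-Y\in F_i)$ is log-concave. The law of $Z$ given $H$ has density $\psi/\p(H)$ with respect to $\mathcal N(0,\eta I)$. Let $b_i$ be its mean. A law with mean $b_i$ has relative entropy at least $\|b_i\|^2/(2\eta)$ with respect to $\mathcal N(0,\eta I)$. Together with Jensen's inequality, this yields
\[
\frac{\|b_i\|^2}{2\eta}\le\E\Big[\log\frac{\psi(Z)}{\p(H)}\,\Big|\,H\Big]\le\log\psi(b_i)+\frac1\eta\log\frac{2N}\ell .
\]
Since $\psi\le1$, we obtain both $\|b_i\|\le s$ and $\psi(b_i)\ge(2N)^{-1/\eta}$. So \eqref{eq:bT} holds for
\[
T_i=\{r:\ b_i+r\in F_i,\ b_i-r\in F_i\}.
\]

\emph{(3) Domination.} For any $g,g'$ we have
\[
\langle g-g',x_i-x_j\rangle=(z_i-z_j)(g)+(z_j-z_i)(g')\ge-(z_j-z_i)_+(g)-(z_i-z_j)_+(g').
\]
Take $g=b_i\pm r_i$ and $g'=b_j\pm r_j$ with the same sign. This proves \eqref{eq:dom} with $e_{ij}=\sum_\pm(z_j-z_i)_+(b_i\pm r_i)$. The row sums are at most $2\ell$ because $b_i\pm r_i\in F_i$.
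\end{proof}

\begin{remark*}
The sets $F_i$ are enlarged versions of the cells of semi-discrete optimal transport \cite{AHA}, with the quadratic regularization used in \cite{BSR}. Finding a center about which a convex set is largely symmetric is in the spirit of Milman and Pajor \cite{MP}. The point of using (G2) is that the bound on $\|b_i\|$ does not deteriorate as $\eta\to0$. This is the source of the sharp constant.
\end{remark*}

\begin{lemma}\label{lem:repair}
Let $T$ be a closed symmetric convex set with $\p(\sqrt{1-\eta}\,G\in T)\ge(2N)^{-1/\eta}$, and let $\|u\|\le1+\eta$. With probability at least $1-N^{-20}$ we can write
\[
Qu=(1+4\eta)\,r+h,\qquad r\in T,\quad\|h\|\le C_\eta\sqrt L .
\]
\end{lemma}

\begin{proof}
Write $u=\|u\|v$ with $\|v\|=1$. Since $Sv$ and $S(I-vv^T)$ are independent, $Qv$ has the same law as
\[
\|Av\|\,G+\big(Q(v)-\|Av\|\langle G,v\rangle\big)\,v,
\]
with $G$ independent of $A$. The function $\dist(G,(1-\eta)^{-1/2}T)$ is $1$-Lipschitz and vanishes with probability at least $(2N)^{-1/\eta}$. By (G1) its mean is at most $\sqrt{2\eta^{-1}\log(2N)}$.

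Hence, outside an event of probability $3N^{-30}$, this distance is at most $C_\eta\sqrt L$, while $|Q(v)|\le C_0\sqrt L$ and $|\langle G,v\rangle|\le C\sqrt L$. By \eqref{eq:par} we then also have $\|Av\|\le1+\eta/2$. Finally,
\[
(1+\eta)(1+\eta/2)(1-\eta)^{-1/2}\le(1+\eta)(1+2\eta)\le1+4\eta,
\]
and $T$ is convex and contains $0$.
\end{proof}

Gaussian isoperimetry was used in dimension reduction by Alon and Klartag \cite{AK}, for inner products with additive error.

\section{Corrected random projection preserves all distances}\label{sec:upper}

Let us first see why a constant $2$ is plausible. For orthonormal $x,y$ we have
\[
Q(x-y)=Q(x)+Q(y)-2\langle Qx,y\rangle .
\]
The first two terms form a matrix of rank two, and removing them halves the variance. A few large entries in each row can also be removed at low rank, so a union bound over $N$ pairs replaces one over $N^2$ pairs. Each gain is a factor $2$.

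For general points this reasoning fails, because $\langle Qx,y\rangle$ fluctuates on the scale $\|x\|\|y\|$, which may be far larger than $\|x-y\|^2$. Instead we move each point with velocity close to $-b_i/s$ until the set has collapsed. By \eqref{eq:dom}, the uncorrected change of $Q(x-y)$ in each step is paid for by the decrease of $\|x-y\|^2$, and the payments telescope.

Corrections will be measured in the factorization norm
\[
\gamma_2(K)=\min\big\{\max_i\|p_i\|\,\max_j\|p'_j\|:\ K_{ij}=\langle p_i,p'_j\rangle\big\}.
\]
We use the following standard properties (see \cite{LMSS,ALSV}).
\begin{enumerate}[(F1)]
\item $\gamma_2$ is a norm and $\gamma_2(K\circ K')\le\gamma_2(K)\gamma_2(K')$. It is at least the largest absolute entry. It is at most the largest Euclidean norm of a row, and likewise for columns. For a block diagonal matrix it is the maximum over the blocks. For a positive semidefinite matrix with unit diagonal it equals $1$.
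\item A symmetric $N\times N$ matrix $K$ is within $\theta$, entrywise, of a symmetric matrix of rank at most $C(1+\gamma_2(K)/\theta)^2L$. This follows from Lemma \ref{lem:JL} and polarization.
\end{enumerate}

\subsection{Correction for points in a ball}

\begin{theorem}\label{thm:ball}
Assume \eqref{eq:par}, and let $x_1,\dots,x_N$ lie in the unit ball, with repetitions allowed. With probability at least $1-N^{-10}$ there is a symmetric matrix $K$ with $\gamma_2(K)\le C_\eta\sqrt{\ell L}\,\log L$ such that for all $i,j$,
\[
|Q(x_i-x_j)-K_{ij}|\le(1+4\eta)\,s\,\|x_i-x_j\|^2+L^{-2}.
\]
\end{theorem}

\begin{proof}
\emph{(1) The flow.} Put $\tau=L^{-4}$, $t_*=\lceil2\log L/(\eta\tau)\rceil$ and $\Lambda=\tau t_*$. Then $\Lambda\le3\eta^{-1}\log L$ and $t_*\le N$. Start from $x_i^0=x_i$. Given $(x_i^t)_i$, take $b_i^t,T_i^t$ from Lemma \ref{lem:cells} and define
\[
x_i^{t+1}=\Pi\big(x_i^t-\tau(b_i^t/s+\eta x_i^t)\big),\qquad u_i^t=(x_i^t-x_i^{t+1})/\tau,
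\]
where $\Pi$ is the nearest point map onto the unit ball. None of these objects depends on $S$. Since $\Pi$ is $1$-Lipschitz and fixes $x_i^t$, we have $\|u_i^t\|\le1+\eta$.

For a pair $i,j$ write
\[
d^t=x_i^t-x_j^t,\qquad v^t=u_i^t-u_j^t,\qquad a^t=\langle b_i^t-b_j^t,d^t\rangle/s .
\]
Then $\|v^t\|\le3$. Using again that $\Pi$ is $1$-Lipschitz,
\begin{equation}\label{eq:diss}
\|d^{t+1}\|^2\le(1-2\eta\tau)\|d^t\|^2-2\tau a^t+9\tau^2 .
\end{equation}

\emph{(2) One step.} With probability at least $1-N^{-10}$, Lemma \ref{lem:repair} applies to every pair $(u_i^t,T_i^t)$, and $|Q(z)|\le C_0\sqrt L\|z\|^2$ holds for all the vectors $d^t$ and $v^t$. We work on this event, and write $Qu_i^t=(1+4\eta)r_i^t+h_i^t$. Let $e_{ij}^t$ be given by Lemma \ref{lem:cells} for the vectors $r_i^t$, and put $f^t=e_{ij}^t+e_{ji}^t$. By \eqref{eq:dom},
\begin{equation}\label{eq:step}
\big|\langle Qv^t,d^t\rangle-\langle h_i^t-h_j^t,d^t\rangle\big|\le(1+4\eta)(sa^t+f^t).
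\end{equation}
The right side is nonnegative, so $a^t\ge-f^t$.

\emph{(3) Telescoping.} All sums are over $0\le t<t_*$. Put $f=2\tau\sum_tf^t$. Summing \eqref{eq:diss}, and iterating it with $a^t\ge-f^t$, gives respectively
\begin{equation}\label{eq:sum}
2\tau\sum_ta^t\le\|d^0\|^2+9\tau\Lambda,\qquad\|d^{t_*}\|^2\le4e^{-2\eta\Lambda}+f+9\tau\Lambda .
\end{equation}
Since $d^{t+1}=d^t-\tau v^t$, we also have
\[
Q(d^0)=Q(d^{t_*})+\sum_t\big(2\tau\langle Qv^t,d^t\rangle-\tau^2Q(v^t)\big).
\]
Define
\begin{equation}\label{eq:K0}
K^0_{ij}=2\tau\sum_t\langle h_i^t-h_j^t,\,x_i^t-x_j^t\rangle .
\end{equation}
Then \eqref{eq:step} and \eqref{eq:sum} give
\[
|Q(d^0)-K^0_{ij}|\le(1+4\eta)s\|d^0\|^2+C\sqrt L\,\big(e^{-2\eta\Lambda}+\tau\Lambda+f\big).
\]
As $e^{-2\eta\Lambda}\le L^{-4}$, for large $N$ this implies
\begin{equation}\label{eq:res}
|Q(x_i-x_j)-K^0_{ij}|\le(1+4\eta)s\|x_i-x_j\|^2+L^{-2}+\bar e_{ij}+\bar e_{ji},
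\end{equation}
where $\bar e_{ij}=C\sqrt L\,\tau\sum_te_{ij}^t$ has row sums at most $C\sqrt L\,\Lambda\ell$.

\emph{(4) Size of the correction.} Each inner product in \eqref{eq:K0} expands into four matrices of $\gamma_2$ norm at most $\max_i\|h_i^t\|$. Hence $\gamma_2(K^0)\le C_\eta\Lambda\sqrt L$. In particular the left side of \eqref{eq:res} is at most $C_\eta\Lambda\sqrt L$.

Let $K^1_{ij}$ be the signed amount by which $Q(x_i-x_j)-K^0_{ij}$ lies outside the interval allowed in the theorem, and zero if it lies inside. Then $K=K^0+K^1$ satisfies the required inequality, and
\[
|K^1_{ij}|\le\min\big(\bar e_{ij}+\bar e_{ji},\,C_\eta\Lambda\sqrt L\big).
\]
Split $K^1$ according to whether $\bar e_{ij}\ge\bar e_{ji}$ or not. The rows of the first part and the columns of the second have squared Euclidean norm at most $C_\eta\Lambda^2L\ell$. By (F1), $\gamma_2(K^1)\le C_\eta\Lambda\sqrt{\ell L}$.
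\end{proof}

\subsection{Correction at all scales}

Next we remove the additive error and the restriction to a ball. Write $[\cdot,\cdot]$ for a bilinear form $[v,v']=\sum_i\pm v_iv'_i$ on $\R^k$.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:par}, and let $P\subset\R^n$ be any set of $N$ points. With probability at least $1-1/N$ there are $k\le\ell L^7$, a form $[\cdot,\cdot]$ on $\R^k$ and a map $g:P\to\R^k$ such that for all $x,y\in P$,
\[
\Big|\,\|Ax-Ay\|^2-[g(x)-g(y),g(x)-g(y)]-\|x-y\|^2\Big|\le\frac{s+C\eta\sqrt L}{\sqrt m}\,\|x-y\|^2 .
\]
\end{theorem}

\begin{remark*}
No bound on the ratio of the largest to the smallest distance is assumed. We use two familiar tools from metric embeddings: random partitions, and the reuse of coordinates for widely separated scales, which goes back to Assouad \cite{Ass}.
\end{remark*}

\begin{proof}
For a pair $x,y$ write $d=\|x-y\|$ and $q=Q(x-y)$. By \eqref{eq:crude} we may assume $|q|\le C_0\sqrt L\,d^2$ for all pairs, and therefore $\|Ax-Ay\|\le2d$. At a scale $\rho>0$ we write $u=d/\rho$.

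\emph{(1) Localization in space.} By \cite{CCGGP}, a finite subset of $\R^{n'}$ has a random partition into parts of diameter at most $D$ which separates a pair with probability at most $C\sqrt{n'}\,d/D$. By Lemma \ref{lem:JL} with constant accuracy, we may replace $n'$ by $L$. Choose $D=C\eta^{-1}\sqrt L\,\rho$ so that this probability is at most $\eta u$, and take the partition independent of $S$.

Apply Theorem \ref{thm:ball} to each part, after translating it and scaling by $D$. Call the part bad if the conclusion fails. By Markov's inequality, except with probability $N^{-8}$ over $S$, the partition contains a bad part with probability at most $1/N$.

Form the block diagonal matrix with the rescaled correction on each good part and zeros elsewhere. Let $K_\rho$ be its average over the partition. Then
\[
\gamma_2(K_\rho)\le C_\eta\sqrt\ell\,L^{3/2}(\log L)\,\rho^2,
\]
and for every pair,
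\begin{align}
|q-K_\rho|&\le(1+4\eta)sd^2+D^2L^{-2}+C_0\sqrt L\,d^2(\eta u+1/N)\nonumber\\
&\le sd^2+C\eta\sqrt L\,\rho^2(1+u^3).\label{eq:space}
\end{align}

\emph{(2) Localization in scale.} Let
\[
w(u)=(1-e^{-4u^2})^2-(1-e^{-u^2})^2 .
\]
Then $0\le w(u)\le C\min(u^4,e^{-u^2})$. By telescoping, $\sum_{j\in\mathbb Z}w(d/2^j)=1$ for $d>0$.

The matrix $W$ with entries $e^{-u^2}$ is positive semidefinite with unit diagonal. Entrywise we have $w=(1-W)^2V$, where $V=(1+W+W^2+W^3)^2-1$. So $\gamma_2(V)\le15$ by (F1). By (F2), $V\circ K_\rho$ is within $\eta\sqrt L\rho^2$ of a symmetric matrix $\widetilde K$ of rank at most $C_\eta\ell L^3\log^2L$.

The entries $1-e^{-u^2}$ are squared Euclidean distances. Lemma \ref{lem:JL} approximates them within a factor $1\pm\eta$ by a symmetric matrix $U$ of rank at most $C_\eta L$. Put $\widetilde B_\rho=U\circ U\circ\widetilde K$. This matrix is symmetric, has zero diagonal, and has rank at most
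\[
k_0=\lceil C_\eta\ell L^5\log^2L\rceil .
\]
Entrywise,
\[
|\widetilde B_\rho-wK_\rho|\le3\eta\,w|K_\rho|+3\eta\sqrt L\,\rho^2(1-e^{-u^2})^2 .
\]
By \eqref{eq:space} we have $|K_\rho|\le C\sqrt L\rho^2(1+u^3)$. Since $w(u)(1+u^3)\le C\min(1,u^4)$, we conclude that
\begin{equation}\label{eq:scale}
|\widetilde B_\rho-w(u)q|\le s\,w(u)d^2+C\eta\sqrt L\,\rho^2\min(1,u^4).
\end{equation}

\emph{(3) Merging very close points.} From now on $\rho=2^j$. Let $\mathcal J$ be the set of $j$ for which some pair has $N^{-3}\le u\le N^3$. It has at most $N^3$ elements. So with probability at least $1-1/N$, everything above holds for all $j\in\mathcal J$.

For $j\in\mathcal J$, join two points if their distance is at most $\rho/N^3$. Let $\bar x$ be a fixed representative of the connected component of $x$, so that $\|x-\bar x\|\le\rho/N^2$. Put $B_j(x,y)=\widetilde B_\rho(\bar x,\bar y)$. For $j\notin\mathcal J$ put $B_j=0$. We claim that for all $j$ and all pairs,
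\begin{equation}\label{eq:merged}
|B_j-w(u)q|\le s\,w(u)d^2+C\eta\sqrt L\,\rho^2\min(1,u^{5/2}).
\end{equation}

First observe that if $u\le2N^{-1/4}$ or $u\ge N^3$, then
\begin{equation}\label{eq:tails}
w(u)\big(|q|+sd^2\big)\le C\sqrt L\,\rho^2u^2w(u)\le\eta\sqrt L\,\rho^2\min(1,u^4).
\end{equation}
This proves the claim when $j\notin\mathcal J$ or $u\le N^{-3}$, since then $B_j(x,y)=0$. In the remaining cases let $\bar u,\bar q$ refer to the pair $\bar x,\bar y$, so that $|\bar u-u|\le2N^{-2}$.

Suppose $N^{-3}<u\le N^{-1/4}$. Then \eqref{eq:scale} and \eqref{eq:tails} give $|B_j|\le C\eta\sqrt L\rho^2\bar u^4$. Moreover $\bar u^4\le C(u^4+N^{-8})\le Cu^{5/2}$, and the claim follows from \eqref{eq:tails}.

Suppose $u>N^{-1/4}$. Since $A$ expands distances in $P$ by at most $2$, we have $|\bar q-q|\le C\sqrt m\,(1+u)\rho^2N^{-2}$. Both $w$ and $w'$ have Gaussian decay and $m\le N$, so
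\[
|w(\bar u)\bar q-w(u)q|+s\rho^2|w(\bar u)\bar u^2-w(u)u^2|\le C\sqrt L\,\rho^2N^{-3/2}.
\]
This is smaller than $\eta\sqrt L\rho^2\min(1,u^{5/2})$, and $\bar u\le2u$. Hence \eqref{eq:scale} gives the claim.

Now sum \eqref{eq:merged} over $j$. Since $\rho^2\min(1,u^{5/2})=d^2\min(u^{-2},u^{1/2})$, we obtain
\begin{equation}\label{eq:total}
\Big|q-\sum_jB_j(x,y)\Big|\le(s+C\eta\sqrt L)\,d^2 .
\end{equation}

\emph{(4) Reusing coordinates.} Give $\R^{2k_0}$ the form with $k_0$ signs of each kind. By \eqref{eq:merged} the entries of $B_j$ are at most $N4^j$ in absolute value, so $\|B_j\|\le N^24^j$. The spectral decomposition therefore gives a map $F_j:P\to\R^{2k_0}$ with
\[
[F_j(x),F_j(y)]=-\tfrac12B_j(x,y),\qquad\|F_j(x)\|\le N2^j .
\]
Equal rows of $B_j$ give equal values of $F_j$. Write $\Delta_j=F_j(x)-F_j(y)$. Then $\Delta_j=0$ whenever $2^j\ge N^3d$. Also $[\Delta_j,\Delta_j]=B_j(x,y)$, because $B_j$ has zero diagonal.

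Let $\nu=\lceil10\log_2N\rceil$ and define
\[
g=m^{-1/4}\bigoplus_{a=1}^{\nu}\ \sum_{j\equiv a\ (\mathrm{mod}\ \nu)}F_j .
\]
Its dimension is $2k_0\nu\le\ell L^7$. The quantity $\sqrt m\,[g(x)-g(y),g(x)-g(y)]$ differs from $\sum_jB_j(x,y)$ only by cross terms between congruent scales. Their total is at most
\[
2\sum_{j:\,2^j<N^3d}\ \sum_{i\ge1}(2N2^j)(2N2^{j-i\nu})\le CN^{-2}d^2 .
\]
Since $\|Ax-Ay\|^2=d^2+q/\sqrt m$, the theorem follows from \eqref{eq:total}.
\end{proof}

\section{Random vectors allow no smaller rank}\label{sec:lower}

We now show that a bounded matrix of low rank, indexed by random vectors, can only have a small bilinear component. This will reduce the lower bound to a comparison of trace and Hilbert-Schmidt norm, as in \cite{Alon}.

In this section $N\to\infty$, $N^{-0.49}\le\eps\le L^{-4}$ and $L_\eps=\log(\eps^2N)$. Thus $L/50\le L_\eps\le L$. Fix $0<\delta<1/10$ and put
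\begin{gather*}
J=\lceil\delta^{-2}\rceil,\qquad n_0=\Big\lceil\frac{\delta L_\eps}{J^2\eps^2}\Big\rceil,\qquad n=J^2n_0,\qquad M=\Big\lfloor\frac N{2J}\Big\rfloor,\\
\sigma^2=2(1-\delta)L_\eps,\qquad r_0=3L/\eps^2 .
\end{gather*}
Note that $n\sim\delta L_\eps/\eps^2$, that $n/L\to\infty$, and that $M/n\ge N^{0.01}$ for large $N$. Let $X,Y$ be independent $M\times n$ standard Gaussian matrices with rows $X_i,Y_j$. Let $\mathcal E$ be the set of $M\times M$ matrices with entries in $[-1,1]$ and rank at most $r_0$.

\subsection{The bilinear component of a low rank matrix}

We first record a sampling estimate. Let $R(x,y)$ be a kernel with $\E R(X_1,Y_1)^2\le H$ whose operator norm on $L^2(\gamma)$ is at most $\kappa$. Then
\begin{equation}\label{eq:sample}
\E\sup_{E\in\mathcal E}\frac1{M^2}\Big|\sum_{i,j}E_{ij}R(X_i,Y_j)\Big|\le C\sqrt{r_0}\,\big(\kappa+\sqrt{H/M}\big).
\end{equation}
Indeed, $\gamma_2(E)\le\sqrt{\rank E}\,\max|E_{ij}|$ by \cite{LMSS}. By Grothendieck's inequality \cite{Ver}, the supremum is thus at most $C\sqrt{r_0}\,M^{-2}\Xi$, where
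\[
\Xi=\max_{t\in\{\pm1\}^M}\sum_i\Big|\sum_jt_jR(X_i,Y_j)\Big|.
\]
Symmetrization and contraction \cite{LT} give, for a class of functions $f$ and independent random signs $\xi_i$,
\[
\E\sup_f\sum_i|f(X_i)|\le M\sup_f\E|f(X_1)|+4\,\E\sup_f\Big|\sum_i\xi_if(X_i)\Big|.
\]
Apply this first to the $X_i$, conditionally on $Y$. The last term contributes at most $4\sum_j\E|\sum_i\xi_iR(X_i,Y_j)|\le4M\sqrt{MH}$. By duality the first term is
\[
M\sup_{|\varphi|\le1}\sum_j\Big|\int\varphi(x)R(x,Y_j)\,d\gamma(x)\Big|.
\]
Applying the same inequality to the $Y_j$ bounds its expectation by $M(M\kappa+4\sqrt{MH})$. This proves \eqref{eq:sample}.

\begin{lemma}\label{lem:bilinear}
With probability tending to $1$, the following holds for every $E\in\mathcal E$. The matrix $\widehat E=M^{-2}X^TEY$ is within $(1+5\delta)/\sigma$, in Hilbert-Schmidt norm, of a matrix of rank at most $n_0$.
\end{lemma}

\begin{proof}
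Let $\mathcal S$ be the set of $n\times n$ matrices $\Sigma$ with $\|\Sigma\|_{\HS}=\sigma$ whose singular values come in $J^2$ groups of $n_0$ equal numbers $\sigma_a$. Then $n_0\sum_a\sigma_a^2=\sigma^2$, so $\|\Sigma\|\le\sigma/\sqrt{n_0}\to0$. Put
\[
Z_\Sigma=\sup_{E\in\mathcal E}\langle\Sigma,\widehat E\rangle=\sup_{E\in\mathcal E}\frac1{M^2}\sum_{i,j}E_{ij}\,X_i^T\Sigma Y_j\ \ge0 .
\]

\emph{(1) For fixed $\Sigma\in\mathcal S$ we have $\E Z_\Sigma\le1+o(1)$.} By rotation invariance we may take $\Sigma$ diagonal. Split $x,y\in\R^n$ into the corresponding blocks $x_a,y_a\in\R^{n_0}$, and let $t_a$ be the cosine of the angle between $x_a$ and $y_a$. For independent standard Gaussian $x,y$, the $t_a$ are independent of each other and of the block norms. Their density is $f(t)=c_0(1-t^2)^{(n_0-3)/2}$, where $c_0\ge\sqrt{n_0}/4$. Define
\[
\psi(x,y)=\prod_a\frac{\sqrt{n_0}}{2f(t_a)}\,\mathbf 1\big\{|t_a-\sigma_a|\le n_0^{-1/2}\big\}.
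\]
This is a probability density with respect to $\gamma\otimes\gamma$. Under it, $t_a$ is uniform on an interval centered at $\sigma_a$. Moreover
\[
\sup\psi\le2^{J^2}\exp\Big(\frac{1+o(1)}2\sum_a(\sqrt{n_0}\,\sigma_a+1)^2\Big)\le(\eps^2N)^{1-\delta+o(1)}=:H .
\]

We use two formulas for spherical harmonics \cite{AH}. By the Funk-Hecke formula, the $a$-th factor of $\psi$ acts on harmonics of degree $j$ with eigenvalue $\E_\psi P_j(t_a)$. Here $P_j$ is the Gegenbauer polynomial normalized by $P_j(1)=1$. By Laplace's formula,
\[
P_j(t)=\E\big(t+i\sqrt{1-t^2}\,\omega\big)^j,
\]
where $\omega$ is a coordinate of a uniform unit vector in $\R^{n_0-1}$. So the eigenvalues for $j=0,1$ are $1$ and $\sigma_a$, and $|P_j(t)|\le t^2+1/(n_0-1)$ for $j\ge2$.

Removing the terms of total degree $0$ and $1$ from the product leaves
\[
R(x,y)=\psi(x,y)-1-n_0\sum_a\sigma_at_a .
\]
This kernel has second moment at most $H$ and operator norm $\kappa\le C\sigma^2/n_0\le C_\delta\eps^2$. The right side of \eqref{eq:sample} tends to zero, because
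\[
\sqrt{r_0}\,\kappa\le C_\delta\eps\sqrt L,\qquad r_0H/M\le C_\delta L\,(\eps^2N)^{-\delta+o(1)}.
\]
Now write
\[
x^T\Sigma y=\frac{\psi(x,y)-\psi(x,-y)}2-\frac{R(x,y)-R(x,-y)}2+\sum_a\sigma_a\big(\|x_a\|\|y_a\|-n_0\big)t_a .
\]
The first term has $L^1$ norm at most $1$. The last has second moment at most $C\sum_a\sigma_a^2\to0$. For these two terms we use $|E_{ij}|\le1$, and for the middle one we use \eqref{eq:sample}. This gives $\E Z_\Sigma\le1+o(1)$, uniformly in $\Sigma$.

\emph{(2) All $\Sigma$ at once.} The event $\Omega=\{\|X\|,\|Y\|\le2\sqrt M\}$ has probability $1-o(1)$. Since $\|E\|_{\HS}\le M$, on $\Omega$ we have
\[
|Z_\Sigma-Z_{\Sigma'}|\le4\|\Sigma-\Sigma'\|_{\HS},
\]
and $Z_\Sigma$ is a Lipschitz function of $(X,Y)$ with constant $3\|\Sigma\|/\sqrt M$.

Extend $Z_\Sigma$ from $\Omega$ to the whole space with the same Lipschitz constant. The extension has variance $o(1)$ and equals $Z_\Sigma\ge0$ with probability $1-o(1)$. By step (1), its mean is therefore at most $1+o(1)$. Then (G1) gives
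\[
\p\big(\Omega\cap\{Z_\Sigma>1+\delta\}\big)\le\exp\big(-c\delta^2Mn_0/\sigma^2\big).
\]
The set $\mathcal S$ contains a $\delta$-net in Hilbert-Schmidt norm of size at most $(3\sigma/\delta)^{n^2}$. As $M/n\ge N^{0.01}$, a union bound shows that with probability $1-o(1)$ we have $Z_\Sigma\le1+5\delta$ for all $\Sigma\in\mathcal S$.

\emph{(3) Conclusion.} Given $E\in\mathcal E$, arrange the singular values of $\widehat E$ in decreasing order, in $J^2$ groups of size $n_0$. Let $\lambda_a$ be the mean of the $a$-th group. Choose $\Sigma\in\mathcal S$ with the same singular vectors as $\widehat E$ and with $\sigma_a$ proportional to $\lambda_a$. Then
\[
\sigma\Big(n_0\sum_a\lambda_a^2\Big)^{1/2}=\langle\Sigma,\widehat E\rangle\le1+5\delta .
\]
Every singular value in group $a+1$ is at most $\lambda_a$. So removing the first group leaves a matrix of Hilbert-Schmidt norm at most $(1+5\delta)/\sigma$.
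\end{proof}

\subsection{The optimal rank}

\begin{theorem}\label{thm:main}
As $N\to\infty$, uniformly for $N^{-0.49}\le\eps\le(\log N)^{-4}$,
\[
r(N,\eps)=(2+o(1))\,\eps^{-2}\log(\eps^2N).
\]
The upper bound is attained by a matrix of the form \eqref{eq:corr}, with $A$ Gaussian and $k\le\eps^{-2}$.
\end{theorem}

\begin{proof}
\emph{(1) Upper bound.} Apply Theorem \ref{thm:upper} with
\[
\ell=\eps^{-2}L^{-7},\qquad m=\big\lceil\eps^{-2}(s+C\eta\sqrt L)^2\big\rceil,
\]
where $C$ is the constant in that theorem. These values satisfy \eqref{eq:par} for large $N$. We obtain \eqref{eq:rel} with $k\le\eps^{-2}$ and rank at most $m+k+2$. Here $s^2=(2+o(1))L_\eps$ and $L\le50L_\eps$. Letting $N\to\infty$ and then $\eta\to0$ proves the upper bound.

\emph{(2) Lower bound.} By standard Gaussian estimates \cite{Ver}, we can fix $X,Y$ satisfying Lemma \ref{lem:bilinear} such that $X^TX/M$ and $Y^TY/M$ are within $o(1)$ of $I$ in operator norm and, uniformly in $i,j$,
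\[
\|X_i\|^2=(1+o(1))n,\qquad\|Y_j\|^2=(1+o(1))n,\qquad\langle X_i,Y_j\rangle=o(n).
\]
Place a copy of the vectors $X_i/\sqrt n$ and $Y_j/\sqrt n$ in each of $J$ mutually orthogonal copies of $\R^n$. Call these points $x_{ai}$ and $y_{bj}$, with $1\le a,b\le J$. There are at most $N$ of them, and $\|x_{ai}-y_{bj}\|^2=2+o(1)$. Add arbitrary points to reach $N$.

Suppose $B$ satisfies \eqref{eq:rel} and has rank $r$. We may assume $r\le2L_\eps/\eps^2$. The matrix
\[
\Gamma_{ai,bj}=\tfrac12\big(\|x_{ai}\|^2+\|y_{bj}\|^2-B(x_{ai},y_{bj})\big)
\]
has rank at most $r+2$. Its $M\times M$ blocks are
\[
\Gamma^{ab}=\mathbf 1_{a=b}\,XY^T/n+E^{ab},\qquad|E^{ab}_{ij}|\le(1+o(1))\eps,
\]
and $\rank E^{ab}\le r+2+n\le r_0$.

Multiply every block by $X^T/M$ on the left and by $Y/M$ on the right. This does not increase the rank of the whole matrix. From each block then subtract the matrix of rank at most $n_0$ which Lemma \ref{lem:bilinear} provides for $E^{ab}$. We obtain a $Jn\times Jn$ matrix $\Theta$ of rank at most $r+2+n$, with blocks
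\[
\Theta^{ab}=\mathbf 1_{a=b}\,W+U^{ab},\qquad\|nW-I\|=o(1),\qquad\|U^{ab}\|_{\HS}\le(1+6\delta)\,\eps/\sigma .
\]
Since $n\sim\delta L_\eps/\eps^2$ and $J\ge\delta^{-2}$, we find
\begin{align*}
\tr\Theta&\ge J\big(1-o(1)-2\sqrt n\,\eps/\sigma\big)\ge J(1-C\sqrt\delta),\\
\|\Theta\|_{\HS}&\le(1+o(1))\sqrt{J/n}+(1+6\delta)J\eps/\sigma\le(1+C\sqrt\delta)\,J\eps/\sigma .
\end{align*}
Every square matrix satisfies $(\tr\Theta)^2\le\rank\Theta\cdot\|\Theta\|_{\HS}^2$. Hence, for small $\delta$,
\[
r\ge(1-C\sqrt\delta)\,\frac{\sigma^2}{\eps^2}-n-2\ge(2-C\sqrt\delta)\,\frac{L_\eps}{\eps^2}.
\]
Letting $N\to\infty$ and then $\delta\to0$ completes the proof.
\end{proof}

\begin{remark*}
An embedding into $\R^m$ gives a matrix of rank at most $m+2$. So in this range some $N$-point set requires $(2-o(1))\eps^{-2}\log(\eps^2N)$ Euclidean dimensions, whatever map is used. Every finite $\ell_1$ metric is a matrix of squared Euclidean distances, so the upper bound also applies to $\ell_1$ and Hamming distances.
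\end{remark*}

\section{Discussion on the sign of the correction}\label{sec:disc}

For estimating or comparing distances, the signs in \eqref{eq:corr} make no difference. They matter if the image is required to be Euclidean. We expect that the answer does not change.

\begin{conjecture}\label{conj}
In the range of Theorem \ref{thm:main}, every set of $N$ points has an embedding into Euclidean space of dimension $(2+o(1))\eps^{-2}\log(\eps^2N)$ which preserves all squared distances within a factor $1\pm\eps$.
\end{conjecture}

\begin{remark*}
Theorem \ref{thm:main} shows that this would be best possible, and that no argument using only the rank of the distance matrix can disprove it. The main obstacle for our method is visible in \eqref{eq:K0}. To first order, moving the projected points produces corrections of the form $\langle h_i-h_j,x_i-x_j\rangle$. Our correction has $x_i^t$ in place of $x_i$, and $x_i^t$ need not depend linearly on $x_i$.
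\end{remark*}

The case of a fixed small $\eps$ also remains open. The exponent $0.49$ can be replaced by any number in $(0,1/2)$ with only notational changes. The restriction at the other end is used twice. The localization in Theorem \ref{thm:upper} costs a power of $\log N$ in the rank, and Lemma \ref{lem:bilinear} needs $\eps\sqrt{\log N}\to0$.

\begin{thebibliography}{99}
\bibitem{Alon} N. Alon. Problems and results in extremal combinatorics I. \emph{Discrete Math.} 273:31--53, 2003.
\bibitem{AK} N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. \emph{FOCS}, 2017. arXiv:1610.00239.
\bibitem{ALSV} N. Alon, T. Lee, A. Shraibman and S. Vempala. The approximate rank of a matrix and its algorithmic applications. \emph{STOC}, 2013.
\bibitem{Ass} P. Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France} 111:429--448, 1983.
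\bibitem{AH} K. Atkinson and W. Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
\bibitem{AHA} F. Aurenhammer, F. Hoffmann and B. Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica} 20:61--76, 1998.
\bibitem{BSR} M. Blondel, V. Seguy and A. Rolet. Smooth and sparse optimal transport. \emph{AISTATS}, 2018.
\bibitem{Bor} C. Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180:225--234, 1982.
\bibitem{BGK} M. Burr, S. Gao and F. Knoll. Optimal bounds for Johnson-Lindenstrauss transformations. \emph{J. Mach. Learn. Res.} 19, 2018.
\bibitem{CCGGP} M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin. Approximating a finite metric by a small number of tree metrics. \emph{FOCS}, 1998.
\bibitem{DG} S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms} 22:60--65, 2003.
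\bibitem{DPM} J. Duan, I. Popescu and H. Matzinger. Invariance principle of random matrix for the norm. arXiv preprint, December 2021.
\bibitem{DPZ} J. Duan, I. Popescu and F. Zhou. A product-CLT and its application in invariance principle of random projection. arXiv:2106.14825, 2021.
\bibitem{IM} P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. \emph{STOC}, 1998.
\bibitem{Jain} V. Jain. The sharp dimension bound in the Johnson-Lindenstrauss lemma. arXiv:2608.13782, 2026.
\bibitem{JL} W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26:189--206, 1984.
\bibitem{LN} K. G. Larsen and J. Nelson. Optimality of the Johnson-Lindenstrauss lemma. \emph{FOCS}, 2017. arXiv:1609.02094.
\bibitem{Led} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
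\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LMSS} N. Linial, S. Mendelson, G. Schechtman and A. Shraibman. Complexity measures of sign matrices. \emph{Combinatorica} 27:439--463, 2007.
\bibitem{MP} V. D. Milman and A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. \emph{Adv. Math.} 152:314--335, 2000.
\bibitem{MORSS} E. Mossel, R. O'Donnell, O. Regev, J. Steif and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami-Beckner inequality. \emph{Israel J. Math.} 154:299--336, 2006.
\bibitem{MBV} N. Muravya, A. Bespalov and A. Vozianova. Dimension thresholds for relative-error representations of finite metrics in pseudo-Euclidean spaces. arXiv:2610.24254, 2026.
\bibitem{Pre} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34:335--343, 1973.
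\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Woo} D. P. Woodruff. Sketching as a tool for numerical linear algebra. \emph{Found. Trends Theor. Comput. Sci.} 10:1--157, 2014.
\end{thebibliography}

\end{document}
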